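\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tol}{\mathrm{tol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\title{A Dimension-Free Chebyshev Law for Polynomial Zonotope Enclosures of Sigmoid Networks and Small-Gain Closed Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial reachability methods approximate one nonlinearity at a time. For one sigmoid gate at its switch, with poles at distance $d$, Xie and Alanwar showed that Taylor enclosures stop at half-width $d$, whereas Chebyshev enclosures reach every half-width $w$. Composing such enclosures multiplies their degrees, and the classical multivariate estimates deteriorate with the number of inputs. We prove that the one-gate law holds for a whole network. Every feedforward $\tanh$ or sigmoid network, of any size, depth and input dimension, is approximated on a box of half-width $w$ by an explicit polynomial of total degree $D$ with error at most $2\Gamma w\rho^{-D}$, where $\rho=d/w+\sqrt{1+d^2/w^2}$. Here $\Gamma$ is the path norm, and $d$ is the first pole of the scalar function obtained by taking absolute weights, dropping biases and replacing $\tanh$ by $\tan$. For nonnegative weights, zero biases and a centered box, no polynomial method has a better rate. For $L$ $\tanh$ layers with absolute row sums at most one, degree $\lceil(1+w\sqrt L)\log(2w/\tol)\rceil$ reaches tolerance $\tol$. For linear plants in feedback with a $\tanh$ network under an $\ell_1$ small-gain condition, one degree serves all horizons, with every disturbance kept as a factor. Analyticity alone cannot give these bounds: uniformly in the dimension, it certifies only a width logarithmic in the degree. The proof rests on a positivity property of disc arithmetic with complex radii.
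\end{abstract}

\section{Introduction}\label{sec:intro}

A polynomial zonotope describes a reachable set as a polynomial in the uncertain quantities plus a remainder \cite{KA}. Its cost is governed by the total degree $D$ of that polynomial. A basic question about the representation is therefore how wide a set of uncertainties a given degree can cover.

Xie and Alanwar \cite{XA} answered it for one scalar gate. Suppose the poles lie at height $d$ above and below the center of an interval of half-width $w$. Then the Taylor expansion fails for $w>d$, while the Chebyshev expansion converges like $\rho^{-D}$ with
\begin{equation}\label{eq:rho}
\rho=e^{\ell}=\frac dw+\sqrt{1+\frac{d^2}{w^2}},\qquad \ell=\arsinh(d/w).
\end{equation}
For networks and closed loops they measured the certified width experimentally. Much of the scalar advantage disappeared in closed loop, and their image experiment used two factors in place of $784$.

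There are reasons to doubt that the scalar law extends. Composing approximants of degree $N$ through $L$ layers gives degree $N^L$, and truncating creates remainders that later layers amplify. One may instead treat the network as a single analytic function. But in high dimension there are bounded analytic functions, with no singularity within distance $d$ of the real space, that need degree exponential in $w/d$ (Proposition~\ref{prop:tube}).

This paper shows that the law does extend, with the same $\rho$ and with a prefactor that depends on the network only through its path norm. The construction runs the network in midpoint--radius arithmetic and gives the radius an imaginary value. Both endpoints of every interval, taken with suitable signs, then lie in the upper half-plane. This property passes through any number of layers without loss. It represents the output as an integral over a circle, and a one-variable Chebyshev estimate on that circle gives the bound.

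\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The dichotomy for networks} (Section~\ref{sec:theory}). A $\tanh$ network has a pole distance $d$, computed from its absolute weights, and is approximated at the rate \eqref{eq:rho} with a closed-form remainder. For every pattern of absolute weights this rate is optimal in the worst case over signs and biases.
\item \textbf{Depth and horizon laws} (Section~\ref{sec:laws}). For layers of norm at most one, the degree grows at most like the square root of the depth. Under a small-gain condition it is independent of the horizon.
\item \textbf{An abstraction that propagates no remainder} (Section~\ref{sec:method}). One pass of truncated power-series arithmetic produces the polynomial. The error bound holds for any composition of arithmetic operations and analytic primitives, in terms of the radius at which its disc evaluation is valid.
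\item \textbf{Few generators and nonsmooth activations} (Section~\ref{sec:further}). At fixed depth, degree, tolerance and $\Gamma w$, a number of generators linear in the number of inputs suffices. Networks of fixed depth with Lipschitz activations, including ReLU, obey Jackson's theorem up to logarithmic factors in every dimension.
\end{enumerate}

\section{Related work}\label{sec:related}

We describe the closest earlier bounds and the origins of the ideas in the proof.

\paragraph{Polynomial set propagation.} Taylor models \cite{BM}, sparse polynomial zonotopes \cite{KA} and Chebyshev models \cite{RVHC} carry a polynomial and a remainder through each operation. So does the method of \cite{XA}, whose dichotomy theorem concerns one operation. Boyd and Chua \cite{BC} proved that systems with fading memory have polynomial (Volterra) approximations uniformly in time. Their theorem gives no degree bound.

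\paragraph{Approximation in many variables.} Siciak's theorem \cite{Sic} determines the asymptotic rate of polynomial approximation of an analytic function on a cube; see also \cite{Tre17}. The exponent in \eqref{eq:rho} is thus classical in each fixed dimension, with constants that grow with the dimension. Those constants can be controlled when the importance of the variables decays \cite{CD}, which we do not assume. Resummation of a Taylor series through a conformal map, familiar from Barvinok's method \cite{Bar}, is dimension-free but needs degree exponential in $w/d$.

For networks with bounded weights, the usual approach treats each activation separately, at a cost that compounds with every layer \cite{LSS,ZLJ,GKKT}. Attali \cite{Att} studies shallow analytic networks. Szegedy \cite{Sze} relates bounded networks to polynomials in boundedly many linear forms. We know of no earlier bound for deep networks that has the rate \eqref{eq:rho} with a prefactor free of dimension and depth.

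\paragraph{Ideas used in the proof.} The disc arithmetic is that of Gargantini and Henrici \cite{GH}. Preservation of the half-plane under sums and inversions, and the resulting integral representations, are standard for passive circuits and composite materials \cite{GP,Mil}. The nearest precedent for the overall plan is quantum formula evaluation \cite{FGG,Rei}. There a lossless structure is composed exactly and a spectral gap is used once at the end, which yields low-degree approximations of Boolean formulas by \cite{BBCMW}. Multilevel quantum estimation of nested expectations \cite{BHSW} has query bounds similar in shape to Corollary~\ref{cor:jackson}. Our proofs use no quantum algorithm.

\section{Problem Setup and Preliminaries}\label{sec:setup}

This section defines networks and their disc evaluation, and recalls two classical theorems.

\subsection{Networks and enclosures}

A \emph{network} has inputs $v_i=x_i$ for $i\le p$, followed by finitely many nodes
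\[
u_j=b_j+\sum_{i<j}W_{ji}v_i,\qquad v_j=g_j(u_j),
\]
where the $g_j$ are univariate \emph{gates}. Its output $f(x)$ is an affine function of the $v_i$. We fold constant nodes into the biases and delete unused nodes. Thus every gate lies on a path of nonzero weights from an input to the output. A \emph{$\tanh$ network} has at least one gate, and all its gates are $\tanh$. Sigmoids of any temperature are included through $\sigma(u/\tau)=\frac12+\frac12\tanh(u/(2\tau))$.

The input set is the box $X=\bar x+[-w,w]^p$, with factors $\alpha\in[-1,1]^p$ and $x=\bar x+w\alpha$. A zonotope reduces to this case by absorbing its generators into the weights. Put
\[
E_D(f)=\min_{\deg P\le D}\ \max_{\alpha\in[-1,1]^p}|f(\bar x+w\alpha)-P(\alpha)|,
\]
where the degree is the total degree. Vector outputs are treated coordinatewise on the same factors. If each of $n$ coordinates has error at most $\varepsilon$, the polynomial zonotope $P([-1,1]^p)\oplus[-\varepsilon,\varepsilon]^n$ contains $f(X)$ and lies within $2\varepsilon$ of it in the maximum norm. For a matrix, $\|W\|$ is the largest absolute row sum and $|W|$ is the entrywise absolute value.

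\subsection{Gates and disc arithmetic}\label{sec:gates}

\begin{definition}[Gate]\label{def:gate}
A gate is a function given with a representation
\[
g(u)=c_0+c_1u+\int\re\Big[a(z)\Big(\frac1{u-z}+\frac{\bar z}{1+|z|^2}\Big)\Big]d\nu(z),
\qquad u\in\R\setminus\supp\nu .
\]
Here $c_0,c_1$ are real, $|a(z)|=1$, and $\nu$ is a positive measure on $\C$ with $\int(1+|z|^2)^{-1}d\nu<\infty$. We require $c_1\ne0$ or $\nu\ne0$.
\end{definition}

The partial fraction expansion of $\tanh$ has this form, with $c_0=c_1=0$, $a=1$ and mass $2$ at each point $i\omega_n$, where $\omega_n=\pi(n+\frac12)$ and $n\ge0$. The functions $1/u$, $u/(1+u^2)$ and $1/(1+u^2)$ need one atom each. By Cauchy's formula, any real function analytic near a compact interval agrees there with a gate. Products reduce to squares. Hence every composition of arithmetic operations and analytic primitives, such as the transition maps of \cite{XA}, is a network on any box where it is defined.

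The \emph{disc evaluation} assigns a midpoint and a radius $(m,r)$ to every signal. An affine node receives $(b_j+\sum_iW_{ji}m_i,\ \sum_i|W_{ji}|r_i)$. With
\[
\Delta_z=(m-\re z)^2+(\im z)^2-r^2,
\]
a gate sends $(m,r)$ to
\begin{equation}\label{eq:disc}
\begin{aligned}
m'&=c_0+c_1m+\int\Big[\frac{(m-\re z)\re a-\im z\,\im a}{\Delta_z}+\frac{\re(a\bar z)}{1+|z|^2}\Big]d\nu,\\
r'&=|c_1|r+\int\frac{r}{\Delta_z}\,d\nu .
\end{aligned}
\end{equation}
For real data, each pole term is the real projection of the image of a disc under $u\mapsto a/(u-z)$. We shall also use \eqref{eq:disc} for complex $m$ and $r$. Both integrands are $O(|z|^{-2})$ at infinity, locally uniformly in $(m,r)$. So \eqref{eq:disc} is holomorphic on the open subset of $\C^2$ where $\Delta_z\neq0$ for all $z\in\supp\nu$.

A real evaluation is \emph{admissible} if $|r|<\operatorname{dist}(m,\supp\nu)$ at every gate. Write $\mathcal M(m,r)$ and $\mathcal R(m,r)$ for the output pair when input $i$ receives $(m_i,r)$. Then $\mathcal M(x,0)=f(x)$ and $\mathcal R(x,0)=0$. Changing the sign of $r$ fixes all midpoints and negates all radii.

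\begin{definition}[Clearance and gain]
A network has \emph{clearance} $d>0$ on $X$ if its evaluation is admissible whenever $0\le r<d$ and $\|m-\bar x\|_\infty\le\sqrt{w^2+r^2}$. It has \emph{gain} at most $\Gamma$ if $\partial_r\mathcal R(x,0)\le\Gamma$ for all $x\in X$.
\end{definition}

By compactness, every network defined on $X$ has some positive clearance and finite gain.

\subsection{Two classical theorems}

\emph{Herglotz's theorem} \cite[Ch.~1]{Dur}. If $F$ is holomorphic in the unit disc and $\im F\ge0$, then
\begin{equation}\label{eq:herglotz}
F(\zeta)=\re F(0)+i\int\frac{e^{i\varphi}+\zeta}{e^{i\varphi}-\zeta}\,d\mu(\varphi),
\end{equation}
where the finite positive measure $\mu$ is the weak limit of $\im F(\varrho e^{i\varphi})\,d\varphi/(2\pi)$ as $\varrho\uparrow1$. In particular, if $F$ extends continuously to an open arc with real values there, then $\mu$ has no mass on the arc and \eqref{eq:herglotz} holds on it.

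\emph{Bernstein's converse theorem} \cite[Thm.~8.3]{ATAP}. If a function on $[-w,w]$ has polynomial approximants of degree $D$ with error $O(\rho_1^{-D})$, $\rho_1>1$, it extends holomorphically to the open ellipse with foci $\pm w$ and semi-minor axis $w(\rho_1-\rho_1^{-1})/2$.

\section{The dichotomy for networks: one pole distance governs every depth and dimension}\label{sec:theory}

This section gives the main theorem, derives its depth and horizon laws, and shows that analyticity alone does not imply it.

\subsection{The pole distance of a network}

Given a $\tanh$ network, set every input to $y\ge0$, delete the biases, take absolute values of the weights, and replace $\tanh$ by $\tan$. Call the resulting output $\tilde f(y)$ the \emph{majorant}. Define
\[
d=\sup\{y:\text{ every argument of $\tan$ is below }\pi/2\},\qquad \Gamma=\tilde f'(0).
\]
Then $0<d<\infty$, and $d$ can be located by bisection with one forward pass per trial. The number $\Gamma$ is the \emph{path norm}: the sum, over all paths from an input to the output, of the products of absolute weights. For the single gate $\sigma(x/\tau)$ one finds $d=\pi\tau$, as in \cite{XA}.

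With $\ell$ as in \eqref{eq:rho} and $t=(D+1)\ell$, put
\begin{equation}\label{eq:remainder}
\varepsilon_D(\Gamma,d,w)=\min\Big\{\frac{\Gamma w}{\cosh(D\ell)},\ \ \Gamma d\,\frac{\sqrt{1+t^2}}{\sinh t}\Big\}.
\end{equation}

\begin{theorem}[Network dichotomy]\label{thm:main}
Let $f$ be a $\tanh$ network with pole distance $d$ and path norm $\Gamma$.
\begin{enumerate}
\item[(i)] On every box of half-width $w$ and for every $D\ge0$,
\[
E_D(f)\le\varepsilon_D(\Gamma,d,w)\le2\Gamma w\rho^{-D}.
\]
The polynomial of Section~\ref{sec:method} meets this bound. The statement also holds with any smaller $d>0$ and any larger $\Gamma$.
\item[(ii)] If the weights are nonnegative, the biases vanish and $\bar x=0$, then
\[
\limsup_{D\to\infty}E_D(f)^{1/D}=\rho^{-1}
\]
for every $w$. In this case the errors of the Taylor polynomials at $0$ are unbounded whenever $w>d$.
\end{enumerate}
\end{theorem}

The function $\sqrt{1+t^2}/\sinh t$ decreases from $\infty$ to $0$. Let $t_*$ be the point where it equals $\tol/(\Gamma d)$. By (i), degree $D$ certifies tolerance $\tol$ for every
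\[
w\le\frac{d}{\sinh(t_*/(D+1))}\sim\frac{d}{t_*}\,D .
\]
The certified width is thus linear in the degree, with a slope that depends only on $d$, $\Gamma$ and $\tol$.

\begin{proof}
\emph{(i) The upper bound.} For real $m$ and $0\le r<\pi/2$ the $\tanh$ gate is admissible, and
\[
0\le r'=\sum_{n\ge0}\frac{2r}{m^2+\omega_n^2-r^2}\le\sum_{n\ge0}\frac{2r}{\omega_n^2-r^2}=\tan r .
\]
Give the inputs arbitrary real midpoints and radius $y<d$. By induction over the nodes, every radius is at most the corresponding value in the majorant. Hence the network has clearance $d$ on every box. Also $0\le\mathcal R(x,y)\le\tilde f(y)$, with equality at $y=0$, so the gain is at most $\Gamma$. Theorem~\ref{thm:sound}, proved in Section~\ref{sec:method}, now gives (i).

\emph{(ii) Optimality.} Let $F(z)=f(z,\dots,z)$. Since $\tanh(iy)=i\tan y$, the function $F$ is holomorphic near the segment $[0,id)$, and $F(iy)=i\tilde f(y)$ there. The arguments in the majorant are continuous and nondecreasing in $y$. By the definition of $d$, one of them tends to $\pi/2$ as $y\uparrow d$, and the value of that gate tends to infinity. This gate cannot feed another gate, because all arguments stay below $\pi/2$. It therefore feeds the output, and $\tilde f(y)\to\infty$.

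Suppose $E_D(f)=O(\rho_1^{-D})$ with $\rho_1>\rho$. Restrict the approximants to the diagonal. By Bernstein's theorem $F$ extends holomorphically to an ellipse with semi-minor axis larger than $w(\rho-\rho^{-1})/2=d$. The extension equals $i\tilde f(y)$ along $[0,id)$ by analytic continuation, and is bounded there. This is a contradiction. Finally, the Taylor series of $F$ has radius at most $d$, so its terms are unbounded at $z=w>d$.
\end{proof}

\subsection{Depth and horizon laws}\label{sec:laws}

\begin{corollary}[Depth law]\label{cor:depth}
Let $f$ have $L$ $\tanh$ layers with weight matrices $W_1,\dots,W_L$, output row $W_{L+1}$ and arbitrary biases. Put $\Pi_k=\|W_1\|\cdots\|W_k\|$. Then
\[
d\ge(\Pi_1^2+\dots+\Pi_L^2)^{-1/2},\qquad\Gamma\le\Pi_{L+1}.
\]
If all $\|W_k\|\le1$ and $\tol<w$, then degree $\lceil(1+w\sqrt L)\log(2w/\tol)\rceil$ gives error at most $\tol$.
\end{corollary}

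\begin{proof}
The majorant arguments in layer $k$ are at most $r_k$, where $r_1=\|W_1\|y$ and $r_{k+1}=\|W_{k+1}\|\tan r_k$. For $0<r<1$ we have $\cot^2r\ge r^{-2}-1$. Hence, while $r_k<1$,
\[
\Pi_{k+1}^2/r_{k+1}^2\ge\Pi_k^2/r_k^2-\Pi_k^2 .
\]
If $y^{-2}>\sum_{j\le L}\Pi_j^2$, induction gives $\Pi_k^2/r_k^2>\Pi_k^2$, that is $r_k<1$, for all $k\le L$. This bounds $d$. The bound on $\Gamma$ is immediate. For the last claim use Theorem~\ref{thm:main}(i) and $1/\ell\le1+w/d$.
\end{proof}

The $L$-fold iterate of $\tanh$ has $d=\arctan^{\circ(L-1)}(\pi/2)\sim\sqrt{3/(2L)}$. By Theorem~\ref{thm:main}(ii), the factor $\sqrt L$ cannot be improved in order as $\tol\to0$.

Next consider a linear plant in feedback with a $\tanh$ network,
\begin{equation}\label{eq:loop}
x_{k+1}=Ax_k+Bv_k+He_k,\qquad v_k=\tanh(Cx_k+Jv_k+b).
\end{equation}
The matrix $J$ is strictly lower triangular and describes the hidden connections of the controller. The initial state ranges over a box of half-width $w$, and $\|e_k\|_\infty\le w$. Each entry of each disturbance is a separate factor, so the number of factors grows with the horizon even for a small plant.

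\begin{corollary}[Horizon law]\label{cor:horizon}
Let $A$ have spectral radius below one, and suppose that
\[
\Big\||J|+\sum_{j\ge0}|CA^jB|\Big\|\le\gamma,\qquad
\sup_k\Big(\|CA^k\|+\sum_{j<k}\|CA^jH\|\Big)\le\beta
\]
with $0<\gamma<1$ and $\beta>0$. Put
\[
d_*=\frac{\arccos\sqrt\gamma-\sqrt{\gamma(1-\gamma)}}{\beta},\qquad
\Gamma_*=\sup_k\Big(\|A^k\|+\sum_{j<k}\|A^jH\|\Big)+\frac{\beta}{1-\gamma}\sum_{j\ge0}\|A^jB\| .
\]
For every $w$, $D$ and horizon $K$, each coordinate of $x_K$, as a function of $(x_0,e_0,\dots,e_{K-1})$, has $E_D\le\varepsilon_D(\Gamma_*,d_*,w)$.

The same bound holds at every time for the flow of $\dot x=Ax+Bv$, $v=\tanh(Cx+Jv+b)$, with $A$ Hurwitz. In the hypotheses and constants one then takes $H=0$, replaces powers of $A$ by $e^{As}$, and replaces sums by integrals.
\end{corollary}

\begin{proof}
Eliminate the states through $x_k=A^kx_0+\sum_{j<k}A^{k-1-j}(Bv_j+He_j)$. In the resulting network, each gate argument has total absolute weight at most $\beta$ on inputs and at most $\gamma$ on earlier gates. The angle $\theta=\arccos\sqrt\gamma$ satisfies $\beta d_*+\gamma\tan\theta=\theta$. By induction, all majorant arguments are at most $\theta<\pi/2$ for $y\le d_*$. The same induction bounds their derivatives at $y=0$ by $\beta/(1-\gamma)$. Thus $d\ge d_*$ and $\Gamma\le\Gamma_*$, and Theorem~\ref{thm:main}(i) applies. If a coordinate involves no gate, Theorem~\ref{thm:sound} applies directly.

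For the flow at time $T$, apply this argument to the Euler scheme with step $T/K$. Only sums up to $K$ are used. As $K\to\infty$ these are Riemann sums, and their limits are bounded by the stated integrals. The Euler maps converge uniformly on the box, and both $E_D$ and $\varepsilon_D$ pass to the limit.
\end{proof}

The constant $d_*$ is sharp. For $x_{k+1}=\gamma\tanh x_k+e_k$ we have $\beta=1$, and the majorant obeys $r_{k+1}=\gamma\tan r_k+y$. Since $d_*=\max_{0\le r<\pi/2}(r-\gamma\tan r)$, each step increases $r_k$ by at least $y-d_*$. So the pole distances tend to $d_*$ as $K\to\infty$, and Theorem~\ref{thm:main}(ii) excludes any better rate valid for all horizons.

\subsection{Analyticity alone gives a logarithmic law}

In one variable, the Chebyshev law needs only analyticity in a strip. The corresponding statement fails uniformly in the dimension.

\begin{proposition}\label{prop:tube}
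Let $\mathcal H$ be the class of functions, in any number of variables, that are real at real points and are holomorphic and bounded by $1$ on $\{z:|\im z_i|<d\text{ for all }i\}$. On boxes $[-w,w]^p$, with $\theta=\tanh(\pi w/(4d))$,
\[
\theta^{D+1}\le\sup_{f\in\mathcal H}E_D(f)\le\frac{\theta^{D+1}}{1-\theta}.
\]
For fixed $\tol<1$, the largest half-width certified for the whole class is therefore $(2d/\pi+o(1))\log D$.
\end{proposition}

\begin{proof}
The function $f(z)=\prod_{i=1}^{D+1}\tanh(\pi z_i/(4d))$ lies in $\mathcal H$. Average $(f(w\alpha)-P(\alpha))\prod_i\alpha_i$ over $\alpha\in\{\pm1\}^{D+1}$. Every monomial of degree at most $D$ omits a variable and contributes zero. The average is thus $\theta^{D+1}$, which proves the lower bound.

For the upper bound, $\zeta\mapsto f\big(\frac{4d}\pi\artanh(\zeta)\,\alpha\big)$ is holomorphic and bounded by $1$ in the unit disc. Its $k$th Taylor coefficient is a real polynomial of degree at most $k$ in $\alpha$, bounded by $1$. Truncate at order $D$ and put $\zeta=\theta$. The last claim follows from $1-\theta\sim2e^{-\pi w/(2d)}$.
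\end{proof}

Members of $\mathcal H$ are $(1/d)$-Lipschitz in the maximum norm, by Cauchy's estimate. Thus Theorem~\ref{thm:main} cannot follow from a pole distance and a Lipschitz bound alone.

\section{The abstraction and its soundness}\label{sec:method}

This section constructs the polynomial and proves its error bound for arbitrary networks.

\subsection{The construction}

Introduce one auxiliary variable $\zeta$, and run the disc evaluation on the inputs
\begin{equation}\label{eq:inputs}
m_i(\zeta)=\bar x_i+w\alpha_i\frac{2\zeta}{1+\zeta^2},\qquad r(\zeta)=iw\,\frac{1-\zeta^2}{1+\zeta^2}.
\end{equation}
Call the output pair $(M(\zeta),R(\zeta))$, and expand $M(\zeta)=\sum_kM_k(\alpha)\zeta^k$.

Choose a \emph{filter}, meaning a real polynomial $q$ of degree at most $D$ with $q(1)=1$. Then $(1-q(\xi))/(1-\xi)$ is a polynomial of degree at most $D-1$. So there are real numbers $\lambda_k$ with
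\begin{equation}\label{eq:lambda}
\sin\varphi\,\frac{1-q(\cos\varphi)}{1-\cos\varphi}=2\sum_{k=1}^D\lambda_k\sin k\varphi .
\end{equation}
The abstraction returns
\begin{equation}\label{eq:P}
P(\alpha)=\re M_0+\sum_{k=1}^D\lambda_k\re M_k(\alpha).
\end{equation}
We use the Chebyshev polynomials of the first and second kinds as filters:
\begin{equation}\label{eq:filters}
q(\xi)=\frac{T_D(\xi\cosh\ell)}{T_D(\cosh\ell)}\qquad\text{or}\qquad q(\xi)=\frac{U_D(\xi\cosh\ell)}{U_D(\cosh\ell)} .
\end{equation}

\begin{theorem}[Sound network abstraction]\label{thm:sound}
Let $f$ be a network with clearance $d$ and gain at most $\Gamma$ on $X$. Then $P$ is well defined and has total degree at most $D$. For all $\alpha\in[-1,1]^p$,
\begin{equation}\label{eq:sound}
|f(\bar x+w\alpha)-P(\alpha)|\le\Gamma w\max_{|\xi|\le1/\cosh\ell}\sqrt{1-\xi^2}\,|q(\xi)| .
\end{equation}
For the better of the two filters \eqref{eq:filters}, the error is at most $\varepsilon_D(\Gamma,d,w)$.
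\end{theorem}

The coefficients $M_0,\dots,M_D$ are obtained exactly by computing modulo $\zeta^{D+1}$, so no remainder passes between layers. Each signal is a polynomial of degree at most $D$ in $\zeta,\zeta\alpha_1,\dots,\zeta\alpha_p$, with at most $\binom{p+D+1}{D}$ coefficients. A gate costs $O(D^2)$ truncated products, given the Taylor coefficients of \eqref{eq:disc} at one point. For $\tanh$, the map \eqref{eq:disc} has the closed form
\[
(m,r)\longmapsto(m,r)\,\frac{\tanh\sqrt{m^2-r^2}}{\sqrt{m^2-r^2}} .
\]

\subsection{Positivity of disc arithmetic}

Let
\[
\mathcal T=\{(m,r)\in\C^2:\ \im(r+m)>0,\ \im(r-m)>0\}.
\]
We call $r+m$ and $r-m$ the \emph{signed endpoints} of a pair.

\begin{lemma}[Positivity]\label{lem:pos}
Every affine node and every gate is holomorphic on pairs from $\mathcal T$ and returns a pair in $\mathcal T$.
\end{lemma}

\begin{proof}
A signed endpoint of an affine node is a real constant plus a nonzero nonnegative combination of incoming signed endpoints. This settles affine nodes and the linear part of a gate.

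For a pole $z$, put $m_z=m-\re z$ and $\omega=\im z$, and consider
\begin{equation}\label{eq:Z}
Z=\begin{pmatrix}r+m_z&\omega\\ \omega&r-m_z\end{pmatrix}.
\end{equation}
Its imaginary part $Y=(Z-Z^*)/(2i)=\operatorname{diag}(\im(r+m),\im(r-m))$ is positive definite. Hence $Z$ is invertible, and $\Delta_z=-\det Z\ne0$. For a real unit vector $e=(\cos\vartheta,\sin\vartheta)^\top$, direct computation gives
\[
-e^\top Z^{-1}e=\frac{r-m_z\cos2\vartheta-\omega\sin2\vartheta}{\Delta_z}.
\]
With $v=Z^{-1}e$ we have $e^\top Z^{-1}e=v^*Z^*v$, and so
\begin{equation}\label{eq:imag}
\im(-e^\top Z^{-1}e)=v^*Yv>0 .
\end{equation}
Choose $(\cos2\vartheta,\sin2\vartheta)=\mp(\re a,-\im a)$. Then $-e^\top Z^{-1}e$ is the integrand of $r'\pm m'$ in \eqref{eq:disc}, up to a real constant. Integrating against $\nu$ proves the claim.
\end{proof}

\subsection{Soundness}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
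Fix $\alpha\in[-1,1]^p$, and let $x=\bar x+w\alpha$ and $\kappa=1/\cosh\ell$.

\emph{Step 1: positivity in the disc.} The inputs \eqref{eq:inputs} satisfy
\[
r\pm(m_i-\bar x_i)=iw\Big(\frac{1\pm\alpha_i}2\cdot\frac{1-i\zeta}{1+i\zeta}+\frac{1\mp\alpha_i}2\cdot\frac{1+i\zeta}{1-i\zeta}\Big).
\]
Both M\"obius factors have positive real part for $|\zeta|<1$, so every input pair lies in $\mathcal T$. By Lemma~\ref{lem:pos}, the functions $F_\pm=R\pm M$ are holomorphic in the unit disc with nonnegative imaginary part.

\emph{Step 2: the degree.} By the same lemma, $\mathcal M$ is holomorphic near $(\bar x,iw)$. Substitute \eqref{eq:inputs} into its Taylor series at that point. Each occurrence of a factor $\alpha_i$ comes with a factor $\zeta$. Hence $M_k$ is a polynomial of total degree at most $k$, and $\deg P\le D$.

\emph{Step 3: two arcs without mass.} At $\zeta=e^{is}$ the inputs are real:
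\[
m_i=\bar x_i+w\alpha_i/\cos s,\qquad r=w\tan s .
\]
They satisfy $\|m-\bar x\|_\infty\le\sqrt{w^2+r^2}$, and $|r|<d$ is equivalent to $|\cos s|>\kappa$. By clearance and the symmetry in $r$, the evaluation is admissible on these two arcs. So $F_\pm$ extend holomorphically across the arcs and are real on them. Their Herglotz measures $\mu_\pm$ are therefore supported in $\{\varphi:|\cos\varphi|\le\kappa\}$.

Put $\mu=(\mu_+-\mu_-)/2$ and $\bar\mu=(\mu_++\mu_-)/2$. These measures represent $M$ and $R$ in \eqref{eq:herglotz}, and $|\mu|\le\bar\mu$. On the arcs,
\begin{equation}\label{eq:cot}
M(e^{is})=\re M_0+\int\cot\frac{\varphi-s}2\,d\mu,\qquad
R(e^{is})=\re R(0)+\int\cot\frac{\varphi-s}2\,d\bar\mu .
\end{equation}

\emph{Step 4: the size of the measure.} At $s=0$ we have $m=x$, $r=0$, $dm/ds=0$ and $dr/ds=w$. Differentiating the second identity in \eqref{eq:cot} gives
\begin{equation}\label{eq:mass}
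\int\frac{d\bar\mu(\varphi)}{1-\cos\varphi}=w\,\partial_r\mathcal R(x,0)\le\Gamma w .
\end{equation}

\emph{Step 5: the error.} The first identity in \eqref{eq:cot} at $s=0$ reads
\[
f(x)=\re M_0+\int\frac{\sin\varphi}{1-\cos\varphi}\,d\mu .
\]
Expanding the kernel in \eqref{eq:herglotz} gives $M_k=2i\int e^{-ik\varphi}d\mu$ for $k\ge1$, so $\re M_k=2\int\sin k\varphi\,d\mu$. By \eqref{eq:lambda} and \eqref{eq:P},
\[
f(x)-P(\alpha)=\int\sin\varphi\;q(\cos\varphi)\,\frac{d\mu(\varphi)}{1-\cos\varphi}.
\]
The support condition, $|\mu|\le\bar\mu$ and \eqref{eq:mass} now give \eqref{eq:sound}.

\emph{Step 6: the filters.} For the first filter, $|q|\le1/\cosh(D\ell)$ on $[-\kappa,\kappa]$. This gives the first entry of \eqref{eq:remainder}. For the second, write $\xi=\kappa\cos\psi$, so that $1-\xi^2=\tanh^2\ell+\kappa^2\sin^2\psi$. Since $|U_D(\cos\psi)|\le D+1$ and $|\sin\psi\,U_D(\cos\psi)|\le1$,
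\[
(1-\xi^2)\,U_D(\cos\psi)^2\le\ell^2(D+1)^2+1=1+t^2 .
\]
Finally, $U_D(\cosh\ell)=\sinh t/\sinh\ell$ and $w\sinh\ell=d$. This gives the second entry.
\end{proof}

\subsection{Example: one rational gate}

Take $f(x)=x/(1+x^2)$ on $[-1,1]$, so that $d=w=\Gamma=1$. Here
\[
M(\zeta)=\frac{\alpha\zeta(1+\zeta^2)}{1+2\alpha^2\zeta^2+\zeta^4}=\alpha\zeta+(\alpha-2\alpha^3)\zeta^3+\cdots .
\]
Its poles lie on the unit circle with $|\cos\varphi|\le1/\sqrt2$, as Step 3 requires. At $D=3$ the first filter is $q(\xi)=(8\xi^3-3\xi)/5$, with weights $(\lambda_1,\lambda_2,\lambda_3)=(0.7,0.4,0.2)$. Thus $P(\alpha)=0.9\alpha-0.4\alpha^3$. Its error is below $0.03$, and the certified remainder is $1/(5\sqrt2)\approx0.14$. The cubic Taylor polynomial has error $0.5$.

\section{Few generators and nonsmooth activations}\label{sec:further}

This section draws two further consequences of the construction.

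\subsection{A generator count linear in the dimension}

A dense polynomial has $\binom{p+D}{D}$ monomials. For large $p$, most of those in $P$ can be dropped.

\begin{proposition}[Sparse enclosures]\label{prop:sparse}
In Theorem~\ref{thm:sound}, let $D\ge1$, use either filter in \eqref{eq:filters}, and suppose that every path contains at most $L$ gates. Put $S=4D\Gamma w(3L+3)^D$. For $0<\varepsilon\le S$, there is a polynomial of degree at most $D$ within $\varepsilon$ of $P$ on $[-1,1]^p$ that has
\[
O\big(p\,S^2\varepsilon^{-2}\log(2DS/\varepsilon)\big)
\]
monomials. The implied constant is absolute.
\end{proposition}

\begin{proof}
Let $\delta=1/(3L+3)$. Give series in $(\zeta,\alpha)$ the submultiplicative norm that sums the absolute coefficients, with weight $\delta^k$ on $\zeta^k$. Say that a signed endpoint $F$ has \emph{spread} at most $\eta$ if $\|F-F(0)\|\le\eta\im F(0)$, where $F(0)$ is its value at $\zeta=0$. The inputs have spread $2\delta/(1-\delta)=2/(3L+2)$. Nonnegative combinations and real shifts preserve a bound on the spread.

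Suppose both incoming endpoints of a pole term have spread at most $\eta<1/\sqrt2$. Write \eqref{eq:Z} as $Z=Z_0+Y^{1/2}VY^{1/2}$, where $Z_0$ is the value at $\zeta=0$ and $Y=\im Z_0$. Then $V$ is diagonal with entries of norm at most $\eta$. Put $G=Y^{1/2}Z_0^{-1}Y^{1/2}$ and $h=Y^{1/2}Z_0^{-1}e$. The matrix $G^{-1}$ is a real symmetric matrix plus $iI$, so $G$ is a Euclidean contraction. Hence $|G|$ has Euclidean operator norm at most $\sqrt2$. The Neumann series
\[
e^\top(Z_0^{-1}-Z^{-1})e=\sum_{j\ge0}(-1)^jh^\top V(GV)^jh
\]
therefore has norm at most $\|h\|_2^2\,\eta/(1-\sqrt2\eta)$. By \eqref{eq:imag}, $\|h\|_2^2=\im(-e^\top Z_0^{-1}e)$. So each gate lowers the reciprocal of the spread bound by at most $\sqrt2$.

That reciprocal starts at $3L/2+1$, so the output has spread at most $1$. Using \eqref{eq:mass},
\[
\|M-M_0\|\le\im R(0)=\int d\bar\mu\le2\Gamma w .
\]
Both filters satisfy $|q|\le1$ on $[-1,1]$, and $|\cot(\varphi/2)\sin k\varphi|\le k(1+\cos\varphi)$. Taking Fourier coefficients in \eqref{eq:lambda} gives $|\lambda_k|\le2k$. Thus the absolute coefficients of $P-\re M_0$ sum to at most $S$.

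Now apply Maurey's sampling argument. Draw $N$ signed monomials independently, with probabilities proportional to their absolute coefficients, and form the unbiased average. By Hoeffding's inequality, its error at a fixed point exceeds $\varepsilon/2$ with probability at most $2\exp(-N\varepsilon^2/(8S^2))$. The error is $2DS$-Lipschitz in the maximum norm. A union bound over an $\varepsilon/(4DS)$-net, with at most $(1+4DS/\varepsilon)^p$ points, completes the proof.
\end{proof}

\subsection{Lipschitz activations}

Jackson's theorem approximates one Lipschitz activation to error $\varepsilon$ at degree $O(1/\varepsilon)$. Composition through $L$ layers gives degree $O(L/\varepsilon)^L$. Theorem~\ref{thm:sound} reduces the power of $1/\varepsilon$ to one.

\begin{corollary}[Jackson's theorem for networks]\label{cor:jackson}
Let $f$ have $L\ge1$ layers of arbitrary $1$-Lipschitz activations, with $\Pi_{L+1}$ as in Corollary~\ref{cor:depth}. For $0<\varepsilon<1$, there is a polynomial with error at most $\varepsilon w\Pi_{L+1}$ on $X$ and total degree at most
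\[
\frac{24L}{\varepsilon}\Big(7\log_2\frac{12L}{\varepsilon}\Big)^L .
\]
\end{corollary}

The power of $1/\varepsilon$ is optimal, since $|x|$ alone requires degree of order $1/\varepsilon$ \cite{ATAP}.

\begin{proof}
We first record a gate representation. Let $g$ be entire, real on $\R$, and bounded by $B$ for $|\im z|\le h$. Cauchy's formula on this strip gives
\[
g(u)=g(0)+\frac1\pi\int_\R\re\Big[-ig(z)\Big(\frac1{u-z}+\frac1z\Big)\Big]ds,\qquad z=s+ih .
\]
After adjusting $c_0$, this has the form of Definition~\ref{def:gate} with $d\nu\le B\,ds/\pi$ on the line $\im z=h$. For real $m$ and $0\le r<h$, integration in \eqref{eq:disc} gives
\begin{equation}\label{eq:strip}
r'\le Br/\sqrt{h^2-r^2}.
\end{equation}

Rescaling and shifting the activations, we may assume that $w=1$, all $\|W_k\|=1$, and every signal vanishes at the center. All arguments then lie in $[-1,1]$. Continue each activation $g$ by constants outside this interval, so that $|g|\le1$.

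Let $g_h$ be the convolution of $g$ with the Gaussian density $\phi_h$ of variance $h^2$. It is entire, and $1$-Lipschitz on $\R$. For $|v|\le h$ we have $\int\phi_h(s+iv)\,ds=1$ and $|\phi_h(s+iv)|\le\sqrt e\,\phi_h(s)$. Hence $|g_h(u+iv)-g(u)|\le2h$.

Take the largest $\delta=2^{-n}$ with $(2L+1)\delta\le\varepsilon$, and write
\[
g_\delta=g_1+\sum_{j=1}^n\big(g_{2^{-j}}-g_{2^{1-j}}\big).
\]
Each of the $n+1$ terms is bounded by $6h$ on a strip of some half-width $h\ge\delta$. By \eqref{eq:strip}, $g_\delta$ is a gate that is admissible for $r\le\delta/2$ and multiplies such radii by at most $Q=7(n+1)$.

Replacing every $g$ by $g_\delta$ changes the output by at most $2L\delta$. The new network has clearance $d=\delta/(2Q^{L-1})$ and gain at most $Q^L$. Choose the least $D$ with $t\ge Q$. By Theorem~\ref{thm:sound}, the approximation error is at most $\frac12\delta Q\sqrt{1+Q^2}/\sinh Q\le\delta$. The total error is thus at most $\varepsilon$, and
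\[
D\le Q/\arsinh d\le 4Q^L/\delta .
\]
The claim follows from $\delta>\varepsilon/(6L)$ and $n+1\le\log_2(12L/\varepsilon)$.
\end{proof}

\section{Scope and Limits}\label{sec:limits}

This section states what the results leave open.

\emph{(i) Absolute weights.} The quantities $d$ and $\Gamma$ ignore cancellation between paths through different gates. For networks with large weights, $d$ can be exponentially small in the depth. Theorem~\ref{thm:main}(ii) shows that this is unavoidable given only the absolute weights, but a particular trained network may admit a much better rate. Loops whose stability depends on such cancellation, including stabilized unstable plants, fall outside Corollary~\ref{cor:horizon}. Theorem~\ref{thm:main} still covers each of their finite horizons.

\emph{(ii) Products and softmax.} Theorem~\ref{thm:sound} applies to these operations, but their clearance and gain may depend on $w$ and on the number of arguments. We claim no linear width law for them.

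\emph{(iii) Enclosure and decision.} The results construct a tight enclosure. Deciding whether it meets an unsafe set is a separate problem, which is NP-hard for general polynomial zonotopes \cite{HLBS}.

\emph{(iv) Computation.} All statements assume exact arithmetic. We report no experiments and make no claim about performance on the benchmarks of \cite{XA}.

\section{Conclusion}

The Chebyshev law for one sigmoid gate also governs an entire network of such gates. The pole distance of the gate is replaced by that of a scalar majorant, and the remainder depends on the network only through this distance and the path norm. The rate is optimal in the worst case over signs, and under a small-gain condition it holds uniformly in the horizon. The main open question is whether a dimension-free linear law survives under Euclidean stability conditions, such as the circle criterion, which take the signs of the weights into account.

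\begin{thebibliography}{99}
\bibitem{XA} P.~Xie and A.~Alanwar, ``Chebyshev polynomial zonotope abstractions for certified reachability of learning-enabled systems,'' arXiv:2611.23246, 2026.
\bibitem{KA} N.~Kochdumper and M.~Althoff, ``Sparse polynomial zonotopes: A novel set representation for reachability analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{BM} M.~Berz and K.~Makino, ``Verified integration of ODEs and flows using differential algebraic methods on high-order Taylor models,'' \emph{Reliable Computing}, vol.~4, 1998.
\bibitem{RVHC} J.~Rajyaguru, M.~E. Villanueva, B.~Houska, and B.~Chachuat, ``Chebyshev model arithmetic for factorable functions,'' \emph{J. Global Optim.}, vol.~68, 2017.
\bibitem{BC} S.~Boyd and L.~O. Chua, ``Fading memory and the problem of approximating nonlinear operators with Volterra series,'' \emph{IEEE Trans. Circuits Syst.}, vol.~32, 1985.
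\bibitem{Sic} J.~Siciak, ``On some extremal functions and their applications in the theory of analytic functions of several complex variables,'' \emph{Trans. Amer. Math. Soc.}, vol.~105, 1962.
\bibitem{Tre17} L.~N. Trefethen, ``Multivariate polynomial approximation in the hypercube,'' \emph{Proc. Amer. Math. Soc.}, vol.~145, 2017.
\bibitem{CD} A.~Cohen and R.~DeVore, ``Approximation of high-dimensional parametric PDEs,'' \emph{Acta Numerica}, vol.~24, 2015.
\bibitem{Bar} A.~Barvinok, \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem{LSS} R.~Livni, S.~Shalev-Shwartz, and O.~Shamir, ``On the computational efficiency of training neural networks,'' in \emph{Proc. NeurIPS}, 2014.
\bibitem{ZLJ} Y.~Zhang, J.~D. Lee, and M.~I. Jordan, ``$\ell_1$-regularized neural networks are improperly learnable in polynomial time,'' in \emph{Proc. ICML}, 2016.
\bibitem{GKKT} S.~Goel, V.~Kanade, A.~Klivans, and J.~Thaler, ``Reliably learning the ReLU in polynomial time,'' in \emph{Proc. COLT}, 2017.
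\bibitem{Att} J.-G. Attali, ``Analytic regularity and approximation limits of coefficient-constrained shallow networks,'' arXiv:2601.04914, 2026.
\bibitem{Sze} B.~Szegedy, ``Holographic functions and neural networks,'' arXiv:2605.22666, 2026.
\bibitem{GH} I.~Gargantini and P.~Henrici, ``Circular arithmetic and the determination of polynomial zeros,'' \emph{Numer. Math.}, vol.~18, 1972.
\bibitem{GP} K.~Golden and G.~Papanicolaou, ``Bounds for effective parameters of heterogeneous media by analytic continuation,'' \emph{Comm. Math. Phys.}, vol.~90, 1983.
\bibitem{Mil} G.~W. Milton, \emph{The Theory of Composites}. Cambridge Univ. Press, 2002.
\bibitem{FGG} E.~Farhi, J.~Goldstone, and S.~Gutmann, ``A quantum algorithm for the Hamiltonian NAND tree,'' \emph{Theory of Computing}, vol.~4, 2008.
\bibitem{Rei} B.~W. Reichardt, ``Reflections for quantum query algorithms,'' in \emph{Proc. SODA}, 2011.
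\bibitem{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf, ``Quantum lower bounds by polynomials,'' \emph{J. ACM}, vol.~48, 2001.
\bibitem{BHSW} J.~Blanchet, Y.~Hamoudi, M.~Szegedy, and G.~Wang, ``Quantum speedup of non-linear Monte Carlo problems,'' preprint, 2025.
\bibitem{Dur} P.~L. Duren, \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem{ATAP} L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}, extended ed. SIAM, 2019.
\bibitem{HLBS} Y.~Huang, E.~Luo, S.~Bak, and Y.~Sun, ``On the difficulty of intersection checking with polynomial zonotopes,'' in \emph{Proc. ATVA}, 2023.
\end{thebibliography}

\end{document}
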